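\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Energy distances through a complex base point]{Generalized energy distances through a complex base point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guella proved that a non-affine Bernstein function of a nondegenerate conditionally negative definite kernel defines an inner product on Radon measures of total mass zero. We give a short proof that needs no Hilbert space and no uniqueness theorem for Laplace transforms. We carry out the classical proof that $e^{-\gamma}$ is positive definite with a complex base point, and keep the constant term of the exponential series. The resulting inequality gives both positivity and strict positivity. Guella's assumption that the kernel is bounded on the diagonal is not needed. We also prove the higher order version of the theorem.
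\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two probabilities $P$ and $Q$ on a space $X$ can be compared by means of a conditionally negative definite kernel $\gamma$, through the nonnegative number
\begin{equation}\label{energy}
-\int_X\int_X\gamma(x,y)\,d[P-Q](x)\,d[P-Q](y).
\end{equation}
Its square root is a metric exactly when \eqref{energy} is nonzero for all $P\neq Q$. Under the natural moment conditions, this is known for:
\begin{itemize}
\item the kernels $\|x-y\|^{a}$, $0<a<2$, on Euclidean spaces, which give the energy distance \cite{SR}, and on separable Hilbert spaces \cite{Lyons13};
\item the metric of a finite dimensional real hyperbolic space \cite{Lyons14}.
\end{itemize}

The main theorem of Guella \cite[Theorem 4.1]{Guella} unifies these examples. It states that $\psi(\gamma)$ has this property whenever $\psi$ is a non-affine Bernstein function and $\gamma$ is a continuous, nonnegative, nondegenerate, conditionally negative definite kernel with bounded diagonal. A higher order version \cite[Theorem 4.4]{Guella} treats kernels such as $\pm\|x-y\|^a$ with $a>2$. The Euclidean cases are due to Mattner \cite{Mattner}. Our aim is a simpler proof of Guella's theorem.

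As in \cite{Guella}, we write $\psi$ as a mixture of exponentials. The difficulty is then to show that
\begin{equation}\label{ispd}
\int_X\int_X e^{-\gamma(x,y)}\,d\mu(x)\,d\mu(y)>0\qquad\text{for every }\mu\neq0 .
\end{equation}
In \cite{Guella} this is quoted from \cite{GuellaGauss}, where $X$ is mapped into a Hilbert space and the problem is transferred to the Gaussian kernel. The two closest earlier treatments of that kernel are the following (see also \cite{WD}, and \cite{Seto} for compact sets).
\begin{enumerate}
\item[$(I)$] Guella \cite{GuellaGauss} uses a version of the Stone--Weierstrass theorem for algebras of integrable functions.
\item[$(II)$] Ziegel, Ginsbourger and D\"umbgen \cite[Theorem 3.1]{ZGD} give the shortest proof that we know. If the double integral is zero, the kernel mean embedding shows that a weighted copy of $\mu$ has zero Laplace transform. They apply the uniqueness theorem for moment generating functions on $\R^n$, and pass to the limit along finite dimensional projections. The same route is taken in \cite[Theorem 2.1]{HJ}.
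\end{enumerate}

We work on $X$ itself. One algebraic identity bounds the integral in \eqref{ispd} from below by a positive multiple of
$$
\Big|\int_X e^{-if(x)}e^{-\gamma(x,o)}\,d\mu(x)\Big|^2,
$$
where $o$ is a fixed point and $f$ ranges over a vector space of real functions. The functions $e^{-if}$ are bounded and closed under products, so the ordinary Stone--Weierstrass theorem finishes the proof. This removes the transfer of measures to a Hilbert space and back, the mean embedding, the Laplace uniqueness theorem and the projections. The results on unbounded kernels in \cite[Section 3]{Guella} are not needed either.

The identity comes from the textbook proof of Schoenberg's theorem \cite{Schoenberg}, in which $\gamma$ is centered at a base point and then exponentiated \cite[Chapter 3, \S2]{BCR}. Centering at a real affine combination of points is familiar in machine learning \cite{Scholkopf,Meila}, and the use of Stone--Weierstrass for such kernels goes back at least to \cite{Steinwart}. What we add is the observation that a \emph{complex} affine combination makes the textbook proof yield \eqref{ispd}.

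Section \ref{definitions} fixes the notation. Section \ref{exponentials} states the lower bound, and Section \ref{inner} states the two theorems on inner products. All of them are proved in Section \ref{proofs}.

\section{Definitions}\label{definitions}

Throughout, $X$ is a Hausdorff space and $o\in X$ is an arbitrary fixed point. We write $\M(X)$ for the space of finite real Radon measures on $X$, that is, finite signed Borel measures $\mu$ such that $|\mu|$ is inner regular with respect to compact sets. For a continuous kernel $K\in L^1(|\mu|\times|\mu|)$ we put
$$
K[\mu]:=\int_X\int_X K(x,y)\,d\mu(x)\,d\mu(y).
$$
There is no measurability problem in applying Fubini's theorem to such integrals. Each $\mu\in\M(X)$ is carried by a $\sigma$-compact set, and on a product of compact sets a continuous kernel is a uniform limit of finite sums of products $g(x)h(y)$ of continuous functions.

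A kernel $K:X\times X\to\mathbb C$ is \emph{positive definite} if $\sum_{j,k}b_j\overline{b_k}K(x_j,x_k)\geq0$ for all finite families $x_j\in X$, $b_j\in\mathbb C$. A real symmetric kernel $\gamma$ is \emph{conditionally negative definite} (CND) if
$$
\sum_{j,k}b_j\overline{b_k}\,\gamma(x_j,x_k)\leq0\qquad\text{whenever }\sum_jb_j=0 .
$$
Real and complex coefficients give the same notion, as one sees by separating real and imaginary parts. We call $\gamma$ \emph{nondegenerate} if $2\gamma(x,y)\neq\gamma(x,x)+\gamma(y,y)$ for $x\neq y$.

A smooth function $g$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^ng^{(n)}\geq0$ for all $n\geq0$. The class $CM_\ell$ consists of the continuous functions $\psi:[0,\infty)\to\R$, smooth on $(0,\infty)$, for which $(-1)^\ell\psi^{(\ell)}$ is completely monotone. We call $\psi$ a \emph{Bernstein function} if $-\psi\in CM_1$. As in \cite{Guella}, it may take negative values.

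Besides basic measure theory, the proof of the main theorem uses three classical results.
\begin{itemize}
\item (Schur) A pointwise product of positive definite kernels is positive definite.
\item (Stone--Weierstrass) On a compact Hausdorff space $C$, a subalgebra of $C(C,\R)$ that contains $1$ and separates points is uniformly dense.
\item (Bernstein, \cite[Theorem 1.4]{SSV}) A completely monotone function has the form $g(t)=\int_{[0,\infty)}e^{-rt}d\lambda(r)$, $t>0$, for a nonnegative $\sigma$-finite measure $\lambda$.
\end{itemize}

\section{Exponentials of CND kernels}\label{exponentials}

We begin with two standard facts, whose short proofs are included in Section \ref{proofs}.

\begin{lem}\label{standard}
Let $\mu\in\M(X)$.
\begin{enumerate}
\item[$(i)$] If $K$ is a bounded continuous positive definite kernel, then $K[\mu]\geq0$.
\item[$(ii)$] Let $V$ be a vector space of continuous real functions that separates the points of $X$. If $\int_Xe^{if}d\mu=0$ for all $f\in V$, then $\mu=0$.
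\end{enumerate}
\end{lem}

The next inequality is the key step.

\begin{thm}\label{key}
Let $\gamma:X\times X\to[0,\infty)$ be a continuous CND kernel, and let $V$ be the real span of the functions $\gamma(\cdot,z)-\gamma(\cdot,z')$, $z,z'\in X$. For each $f\in V$ there is $c\in\R$ such that
\begin{equation}\label{bound}
e^{-\gamma}[\mu]\ \geq\ e^{c}\,\Big|\int_Xe^{-if(x)}e^{-\gamma(x,o)}\,d\mu(x)\Big|^2,\qquad\mu\in\M(X).
\end{equation}
Consequently $e^{-\gamma}[\mu]\geq0$, and $e^{-\gamma}[\mu]>0$ if $\gamma$ is nondegenerate and $\mu\neq0$.
\end{thm}

For example, for $\gamma(x,y)=\|x-y\|^2$ on a real Hilbert space $\mathcal H$ and $o=0$, the proof gives
$$
e^{-\gamma}[\mu]\geq e^{-\|h\|^2/2}\,\Big|\int_{\mathcal H}e^{i\langle x,h\rangle}e^{-\|x\|^2}d\mu(x)\Big|^2,\qquad h\in\mathcal H .
$$
This case can be read as Bargmann's pointwise estimate for functions in Fock space \cite{Bargmann}, taken at an imaginary point.

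\section{Inner products defined by Bernstein functions and their higher order analogues}\label{inner}

The following is \cite[Theorem 4.1]{Guella}, without the hypothesis that $\gamma(x,x)$ is bounded. Affine functions are called linear there.

\begin{thm}\label{main}
Let $\psi$ be a Bernstein function and $\gamma:X\times X\to[0,\infty)$ a continuous CND kernel. Then
$$
\M_1(X;\gamma,\psi):=\{\eta\in\M(X):\ \eta(X)=0,\ \psi(\gamma)\in L^1(|\eta|\times|\eta|)\}
$$
is a vector space, and
$$
I(\mu,\nu):=-\int_X\int_X\psi(\gamma(x,y))\,d\mu(x)\,d\nu(y)
$$
is a semi-inner product on it. It is an inner product if $\psi$ is not affine and $\gamma$ is nondegenerate.
\end{thm}

Since the kernel is real and symmetric, the Hermitian version for complex measures follows by separating real and imaginary parts.

The choice $\gamma(x,y)=\|x-y\|^2$, $\psi(t)=t^{a/2}$, $0<a<2$, gives the energy distance on any Hilbert space. If $d$ is the metric of a real hyperbolic space of any dimension, then $\gamma=\log\cosh d$ is CND \cite[Chapter 5]{BCR}, and $d=\psi(\gamma)$ with $\psi(t)=\arccosh(e^t)$. The derivative $\psi'(t)=(1-e^{-2t})^{-1/2}$ is a power series in $e^{-2t}$ with positive coefficients, so Theorem \ref{main} applies. This recovers \cite[Theorem 4.2]{Guella}, whose proof uses the integrated form of the same series.

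For the higher order version, put
$$
K_o(x,y):=\gamma(x,o)+\gamma(y,o)-\gamma(x,y)-\gamma(o,o).
$$

\begin{thm}\label{higher}
Let $\ell\geq1$, $\psi\in CM_\ell$, and let $\gamma:X\times X\to[0,\infty)$ be a continuous CND kernel that is constant on the diagonal. Let $\M_\ell(X;\gamma)$ be the set of $\eta\in\M(X)$ with
$$
\gamma^\ell\in L^1(|\eta|\times|\eta|),\qquad\eta(X)=0,\qquad K_o^{\,j}[\eta]=0\quad(1\leq j<\ell).
$$
Then $\M_\ell(X;\gamma)$ is a vector space, and $\int_X\int_X\psi(\gamma(x,y))\,d\mu(x)\,d\nu(y)$ is a semi-inner product on it. It is an inner product if $\psi$ is not a polynomial of degree at most $\ell$ and $\gamma$ is nondegenerate.
\end{thm}

This is \cite[Theorem 4.4]{Guella}. The further condition $\psi(\gamma)\in L^1(|\eta|\times|\eta|)$ listed there holds automatically, as the proof shows.

\section{Proofs}\label{proofs}

\subsection{Section \ref{exponentials}}

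\begin{proof}[\textbf{Proof of Lemma \ref{standard}}]
$(i)$ After scaling, $d\mu=\sigma\,dP$ with $P$ a probability and $\sigma=\pm1$. Integrating $\sum_{j,k=1}^n\sigma(x_j)\sigma(x_k)K(x_j,x_k)\geq0$ against $P^n$ gives
$$
n\int_XK(x,x)\,dP(x)+n(n-1)K[\mu]\geq0 .
$$
Divide by $n^2$ and let $n\to\infty$.

$(ii)$ The real span $A$ of the functions $\cos f$ and $\sin f$, $f\in V$, is an algebra of bounded continuous functions. It contains $1$, separates points, and is annihilated by $\mu$. Suppose that $\mu\neq0$. The Hahn decomposition and inner regularity give disjoint compact sets $C_+,C_-$, with union $C$, such that $\mu(C_+)-\mu(C_-)>|\mu|(X\setminus C)$. By Stone--Weierstrass on $C$, some $g\in A$ satisfies $\pm g\geq1$ on $C_\pm$. Since $g$ is bounded, $h:=\max\{-1,\min\{g,1\}\}$ is a uniform limit on $X$ of polynomials in $g$. This gives the contradiction
\[
0=\int_Xh\,d\mu\geq\mu(C_+)-\mu(C_-)-|\mu|(X\setminus C)>0.\qedhere
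\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{key}}]
By the definition of $V$, we can write
$$
u:=\gamma(\cdot,o)+if=\sum_{j=1}^ma_j\gamma(\cdot,z_j),\qquad a_j\in\mathbb C,\quad\sum_ja_j=1 .
$$
The measure $\alpha:=\sum_j\overline{a_j}\,\delta_{z_j}$ is our complex base point. Put
$$
c:=\sum_{j,k}\overline{a_j}a_k\gamma(z_j,z_k)\in\R,\qquad L(x,y):=u(x)+\overline{u(y)}-\gamma(x,y)-c .
$$
The kernel $L$ is positive definite. Indeed, for any $x_k\in X$ and $b_k\in\mathbb C$, the finitely supported measure $\beta:=\sum_kb_k(\delta_{x_k}-\alpha)$ has total mass zero, and expanding gives
$$
\sum_{j,k}b_j\overline{b_k}L(x_j,x_k)=-\int_X\int_X\gamma(x,y)\,d\beta(x)\,d\overline\beta(y)\geq0 .
$$
With $w:=e^{-u}$ we have $e^{-\gamma(x,y)}=e^cw(x)\overline{w(y)}e^{L(x,y)}$, that is,
\begin{equation}\label{identity}
e^{-\gamma(x,y)}-e^c\,w(x)\overline{w(y)}=e^c\sum_{n\geq1}\frac{w(x)\overline{w(y)}\,L(x,y)^n}{n!}.
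\end{equation}
The right side is positive definite by Schur's theorem. The left side is continuous, and it is bounded because $\gamma\geq0$ and $|w|\leq1$. Lemma \ref{standard}$(i)$, applied to the left side, is exactly \eqref{bound}.

Now let $\gamma$ be nondegenerate. Then $V$ separates points, since $f=\gamma(\cdot,x)-\gamma(\cdot,y)$ satisfies $f(y)-f(x)=2\gamma(x,y)-\gamma(x,x)-\gamma(y,y)$. If $e^{-\gamma}[\mu]=0$, then \eqref{bound} and Lemma \ref{standard}$(ii)$ show that the finite Radon measure $e^{-\gamma(\cdot,o)}\mu$ is zero. Hence $\mu=0$.
\end{proof}

\subsection{Section \ref{inner}}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Adding a constant to $\psi$ changes neither the space nor the form, so assume that $\psi(0)=0$. Then $\psi$ is nonnegative, nondecreasing and concave, hence subadditive. The CND inequality at $x,y,z$ with coefficients $1,1,-2$, together with $\gamma\geq0$, gives $\gamma(x,y)\leq2\gamma(x,z)+2\gamma(y,z)$. Therefore $\rho:=\psi(\gamma)$ satisfies
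$$
0\leq\rho(x,y)\leq2\rho(x,z)+2\rho(y,z).
$$
If $\rho\in L^1(|\eta|\times|\eta|)$, then $\rho(\cdot,z)\in L^1(|\eta|)$ for some $z$ by Fubini's theorem, and taking $y=o$ gives $\rho(\cdot,o)\in L^1(|\eta|)$. Conversely, if $\rho(\cdot,o)$ is integrable for $|\mu|$ and $|\nu|$, taking $z=o$ gives $\rho\in L^1(|\mu|\times|\nu|)$. So $\M_1(X;\gamma,\psi)$ is a vector space, on which $I$ is a well defined symmetric bilinear form.

Let $\lambda$ represent $\psi'$ in Bernstein's theorem. Integrating, we get
$$
\psi(t)=\int_{[0,\infty)}\varphi_r(t)\,d\lambda(r),\qquad\varphi_r(t):=\int_0^te^{-rs}ds\in[0,t].
$$
Let $\mu\in\M_1(X;\gamma,\psi)$. As $\varphi_r\geq0$ and $\rho$ is integrable, Fubini's theorem gives
$$
I(\mu,\mu)=\int_{[0,\infty)}J(r)\,d\lambda(r),\qquad J(r):=-\varphi_r(\gamma)[\mu].
$$
For $r>0$ we have $\varphi_r(t)=(1-e^{-rt})/r$. Since $\mu(X)=0$, Theorem \ref{key} for the kernel $r\gamma$ yields
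$$
J(r)=r^{-1}e^{-r\gamma}[\mu]\geq0 .
$$
The point $r=0$ matters only if $\lambda(\{0\})>0$. In that case $\gamma\leq\rho/\lambda(\{0\})$ is integrable, and $J(0)=\lim_{r\downarrow0}J(r)\geq0$ by dominated convergence. Thus $I(\mu,\mu)\geq0$.

If $\psi$ is not affine, then $\lambda((0,\infty))>0$. If moreover $\gamma$ is nondegenerate and $\mu\neq0$, then $J>0$ on $(0,\infty)$ by Theorem \ref{key}, and so $I(\mu,\mu)>0$.
\end{proof}

This completes the proof of the main theorem. For the higher order version we must also know that polynomials in $\gamma$ of degree less than $\ell$ integrate to zero. We obtain this by a degree count, a shortened form of the one in \cite{Guella}. The sign of the term of degree $\ell$, which is computed explicitly there, again follows by letting $r\downarrow0$.

\begin{proof}[\textbf{Proof of Theorem \ref{higher}}]
The kernel $K_o$ is the kernel $L$ above for $\alpha=\delta_o$, so it is positive definite. Hence $K_o(x,y)=\langle Tx,Ty\rangle$ for a map $T$ from $X$ to a real Hilbert space \cite[Chapter 3, \S3]{BCR}. If $\kappa$ is the value of $\gamma$ on the diagonal, then
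$$
\gamma(x,y)=\kappa+\tfrac12\|Tx-Ty\|^2 .
$$
So $T$ is continuous. By Fubini's theorem and the triangle inequality, $\gamma^\ell\in L^1(|\eta|\times|\eta|)$ if and only if $\|Tx\|^{2\ell}\in L^1(|\eta|)$.

Let $T_i$ be the coordinates of $T$ in an orthonormal basis, and let $\eta$ satisfy this integrability condition. Only countably many $T_i$ are nonzero on a $\sigma$-compact set carrying $\eta$, because the image of that set is separable. Since $\sum_i|T_i(x)T_i(y)|\leq\|Tx\|\|Ty\|$, dominated convergence gives
$$
K_o^{\,j}[\eta]=\sum_{i_1,\dots,i_j}\Big(\int_XT_{i_1}\cdots T_{i_j}\,d\eta\Big)^2,\qquad1\leq j<\ell .
$$
Thus $\eta\in\M_\ell(X;\gamma)$ exactly when $\eta$ annihilates all monomials of degree less than $\ell$ in the $T_i$. In particular $\M_\ell(X;\gamma)$ is a vector space. Since $\psi$ is continuous and $\psi^{(\ell)}$ is bounded on $[1,\infty)$, we have $|\psi(t)|\leq M(1+t^\ell)$ for some $M$. The bilinear form is therefore well defined.

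Let $\mu\in\M_\ell(X;\gamma)$. We claim that
\begin{equation}\label{moments}
\gamma^m[\mu]=0,\qquad0\leq m<\ell .
\end{equation}
The kernel $\gamma^m$ is a linear combination of the integrable kernels
$$
\|Tx\|^{2p}\,\|Ty\|^{2q}\,\langle Tx,Ty\rangle^k,\qquad p+q+k\leq m .
$$
By symmetry it suffices to treat $p\leq q$, and then $2p+k<\ell$. For fixed $y$, such a kernel is a series of monomials of degree $2p+k$ in the $T_i(x)$, absolutely dominated by a multiple of $\|Tx\|^{2p+k}$. Its integral in $x$ vanishes, which proves \eqref{moments}.

Now let $\lambda$ represent $(-1)^\ell\psi^{(\ell)}$ in Bernstein's theorem. For $r\geq0$ put
$$
\varphi_r(t):=\int_0^t\frac{(t-s)^{\ell-1}}{(\ell-1)!}\,e^{-rs}ds\in[0,t^\ell/\ell!],\qquad J(r):=(-1)^\ell\varphi_r(\gamma)[\mu].
$$
By Taylor's formula, $e^{-rt}-(-r)^\ell\varphi_r(t)$ is a polynomial in $t$ of degree less than $\ell$. So \eqref{moments} and Theorem \ref{key} give $J(r)=r^{-\ell}e^{-r\gamma}[\mu]\geq0$ for $r>0$, and $J(0)\geq0$ follows by dominated convergence. For $\varepsilon>0$, Taylor's formula also shows that
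$$
\psi(t+\varepsilon)-(-1)^\ell\int_{[0,\infty)}\varphi_r(t)\,e^{-\varepsilon r}d\lambda(r)
$$
is a polynomial of degree less than $\ell$. The measure $e^{-\varepsilon r}d\lambda(r)$ is finite, so Fubini's theorem and \eqref{moments} give
$$
\psi(\gamma+\varepsilon)[\mu]=\int_{[0,\infty)}J(r)\,e^{-\varepsilon r}d\lambda(r).
$$
Let $\varepsilon\downarrow0$, using dominated convergence on the left and monotone convergence on the right. We obtain $\psi(\gamma)[\mu]=\int J\,d\lambda\geq0$.

If $\psi$ is not a polynomial of degree at most $\ell$, then $\lambda((0,\infty))>0$. If moreover $\gamma$ is nondegenerate and $\mu\neq0$, then $J>0$ on $(0,\infty)$ by Theorem \ref{key}, and so $\psi(\gamma)[\mu]>0$.
\end{proof}

\end{document}
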